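# Balancing nonrooted acyclic networks: an excluded minor and the number of inputs

Claude

*Autonomous unpublished manuscript*

**Abstract**

An acyclic network is balanced if directed paths with the same endpoints have the same length. We study the problems of balancing a network by nonnegative integer buffers of minimum total size, or of minimum largest size. The known network flow solutions either assume a root or replace balance by the stronger requirement of time consistency. We show that without these devices the problems are governed by the graph $K_{3,3}^+$, obtained by adding an edge to $K_{3,3}$. If the underlying graph has no $K_{3,3}^+$ minor, the balance conditions are equivalent to a totally unimodular system, and both problems are solvable in strongly polynomial time. In the planar case they are circulation problems. Conversely, both are NP-hard on every class which is defined by excluding 3-connected minors and contains $K_{3,3}^+$. We also consider arbitrary networks with few inputs. With two inputs the min-max problem is NP-hard, but can be solved within one unit. With three inputs it contains the closest vector problem in the maximum norm.

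## 1. Introduction

Let $G=(V,E)$ be a *network*, that is, an acyclic digraph, possibly with multiple arcs. It has $n$ vertices, $m$ arcs, and integer arc lengths $w\ge0$. A weighting $\ell\in\mathbb R^E$ is *balanced* if any two parallel paths (directed paths with the same endpoints) have equal length. A *buffer assignment* is an integer vector $x\ge0$ for which $w+x$ is balanced. The *min-sum problem* is to minimize $\sum q_ex_e$ for given costs $q\ge0$, and the *min-max problem* is to minimize $\max x_e$. Upper bounds $w+x\le u$ are imposed only where we say so.

These problems come from the design of pipelined data flow machines [4]. For rooted networks, Boros, Hammer and Shamir [3] reduced the min-sum problem with unit costs to minimum cost flow. Boros, Hammer, Hartmann and Shamir [2] added costs and upper bounds, and solved the min-max problem by showing that fractional solutions can be rounded. These results rest on the fact that a balanced weighting of a rooted network is a difference of vertex potentials.

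As observed in [2, Section 3], this fact fails without a root. For example, join each of two inputs to each of two outputs, and give one arc length $W$ and the other three length zero. This network is balanced, but needs $W$ buffer units before it has a potential. For nonrooted networks, [2] therefore requires a potential (*time consistency*), as a synchronous machine does, and solves that problem. The weaker path condition is what is needed when only the copies of a single signal must arrive together. It is used, for instance, in the balanced structures of partial scan testing [12]. We ask what happens to the problem as first stated: *on which nonrooted networks can parallel paths be equalized optimally in polynomial time?* We know of no earlier treatment of this question.

The closest work concerns integer optimization in homology, since balanced weightings are the cocycles of the complex obtained by spanning parallel paths by discs. Dey, Hirani and Krishnamoorthy [6] characterized totally unimodular boundary matrices, with the Möbius strip as the basic obstruction. NP-hardness results appear in [9] and, for nonorientable surfaces, in [14]. These results do not settle our question. The complex need not be a surface when $G$ is planar, and the matrix of path equations fails to be totally unimodular already for the transitive tournament on four vertices. A different equal-length condition, on directed cycles, is studied in [1].

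Let $K_{3,3}^+$ be $K_{3,3}$ with one edge added inside a colour class. Minors always refer to the underlying undirected graph. An *input* is a vertex of indegree zero, and an *output* is a vertex of outdegree zero. Our results are as follows.

- The balanced weightings of a planar network are the circulations of a digraph obtained from the planar dual by identifying vertices. The min-sum problem is then solvable in $O(m^2\log^2m)$ operations.
- On networks with no $K_{3,3}^+$ minor, every balanced weighting can be rounded to an integer balanced weighting. Both problems are solvable in strongly polynomial time, even with upper bounds.
- Among classes defined by excluding 3-connected minors, this is best possible. In every other such class, rounding fails and both problems are NP-hard. For networks with no $K_5$ minor they are strongly NP-hard.
- With two inputs both problems are strongly NP-hard, and the min-max problem can be solved within an additive error of one. With three inputs it is NP-hard to approximate within any constant factor. Both problems are fixed-parameter tractable in the total number of inputs and outputs.

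Section 2 sets up the terminology. Section 3 treats planar networks, and Section 4 treats networks with no $K_{3,3}^+$ minor. Section 5 proves the converse. Section 6 deals with few inputs, and Section 7 lists some open questions.

## 2. Balanced weightings and regular spaces

For a path or cycle $P$ of the underlying graph, traversed in a given direction, $\ell(P)$ is the sum of $\ell$ over the forward arcs minus its sum over the backward arcs. We call $\ell$ a *tension* on a subgraph if it vanishes on all cycles of that subgraph. Equivalently, $\ell_{ij}=d_j-d_i$ there for some potential $d$. A *circulation* is a real vector, of arbitrary signs, that satisfies flow conservation. The circulations supported in a subgraph form its *cycle space*.

Let $R(s)$ be the subgraph induced by the vertices reachable from $s$, including $s$.

**Proposition 2.1.** *A weighting is balanced if and only if it is a tension on $R(s)$ for every input $s$.*

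**Proof.** If the weighting is balanced, the distance from $s$ is a potential on $R(s)$. Conversely, any two parallel paths lie in $R(s)$ for some input $s$. □

When a network is cut at two vertices, we shall need to record that these vertices are synchronized even if neither precedes the other. We therefore define a *mixed network* $M$ to be a network together with additional edges called *links*. A link has an arbitrary reference direction, which fixes the sign of its weight, but directed paths may not use links. An *edge* is an arc or a link.

Let $X$ be a single vertex or the pair of ends of an edge. The *cone* $R(X)$ is the subgraph, with both arcs and links, induced by the vertices reachable from $X$. Put
$$B(M)=\{\ell:\ \ell\text{ is a tension on every cone of }M\}.$$
If there are no links, every cone lies in the cone of an input, so $B(M)$ is the space of balanced weightings. The orthogonal complement $L(M)$ of $B(M)$ is spanned by the cycles contained in cones.

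A *rounding* of a vector $y$ is an integer vector $y'$ with $\lfloor y\rfloor\le y'\le\lceil y\rceil$. The next statement is standard.

**Proposition 2.2.** *For a subspace $S\subseteq\mathbb R^E$ the following are equivalent:*

(i) *$S$ is the kernel of a totally unimodular matrix;*

(ii) *every $y\in S$ is a convex combination of roundings of $y$ that lie in $S$;*

(iii) *every $y\in S$ has a rounding in $S$.*

**Proof.** The Hoffman–Kruskal theorem [17, Chapter 19] shows that (i) implies (ii), and (ii) implies (iii). Assume (iii). Scale a nonzero vector of $S$ with minimal support so that its largest absolute entry is 1. A rounding of it in $S$ is a nonzero $\{0,\pm1\}$-vector whose support is contained in the original support, so the two vectors are proportional. Thus every vector of minimal support is a multiple of a $\{0,\pm1\}$-vector, and (i) follows by a theorem of Tutte [19]. □

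Such subspaces are called *regular*. The tension space and the cycle space of a digraph are regular. By (iii), regularity is preserved by direct sums, by projecting out a coordinate, and by repeating a coordinate with either sign.

**Proposition 2.3.** *On networks $G$ for which $B(G)$ is regular, the min-sum and min-max problems are solvable in strongly polynomial time, with or without upper bounds.*

**Proof.** List a cycle basis of $R(s)$ for each input $s$. This gives a matrix with kernel $B(G)$. Its reduced row echelon form $A$, without zero rows, depends only on the kernel. Since pivoting preserves total unimodularity, $A$ is totally unimodular.

Linear programs with $\{0,\pm1\}$ constraint matrices are solvable in strongly polynomial time [18]. An optimal vertex of $\{\ell:A\ell=0,\ w\le\ell\le u\}$ solves the min-sum problem. For the min-max problem, let $\ell^*$ solve the linear relaxation, with value $z^*$. Any vertex of $\{\ell:A\ell=0,\ \lfloor\ell^*\rfloor\le\ell\le\lceil\ell^*\rceil\}$ is an integer solution of value at most $\lceil z^*\rceil$, and is therefore optimal. □

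## 3. Planar networks

The property of cones that we need is the following. It says that they are *non-piercing* subgraphs, in the terminology of [16].

**Lemma 3.1.** *If $R$ and $R'$ are cones, then $R'-V(R)$ is empty or connected. In a plane mixed network, the edges of $R'$ that are not in $R$ all lie in one face of $R$.*

**Proof.** Let $R'=R(X)$. No arc leaves $V(R)$, so a directed path from $X$ to a vertex outside $R$ avoids $R$ altogether. Moreover, $X\setminus V(R)$ is empty, one vertex, or two adjacent vertices. This proves the first statement. The second follows because $R$ is induced, so every edge outside $R$ has an end outside $V(R)$. □

Let $M$ be a connected plane mixed network. For a set $F$ of faces, let $\partial F$ be the sum of their boundaries, each traversed with the face on its left. This vector is a circulation, and it is zero if $F$ contains all the faces.

A *region* of a cone $R$ is a face of $R$, regarded as a set of faces of $M$. Two faces of $M$ are *equivalent* if, for every cone, they lie in the same region. Let $M^\circ$ be obtained from the directed planar dual of $M$ by identifying each equivalence class to one vertex. Its arcs, which may be loops, correspond to the edges of $M$.

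**Theorem 3.2.** *For a connected plane mixed network $M$, the space $B(M)$ is the space of circulations of $M^\circ$. In particular, $B(M)$ is regular for every planar mixed network.*

**Proof.** Flow conservation at a class $K$ says that $\ell$ is orthogonal to $\partial K$. We must therefore show that the vectors $\partial K$ span $L(M)$. The interior of a cycle contained in a cone is a union of classes, so their span contains $L(M)$.

For the reverse inclusion we prove the following:
$$\text{if }\partial F\in L(M)\text{ and }\Phi\text{ is a region of a cone }R,\text{ then }\partial(F\cap\Phi)\in L(M).\tag{3.1}$$
Write $\partial F=\sum_X z_X$, where $z_X$ is a circulation supported in $R(X)$. Let $z\in L(M)$ be the sum of those $z_X$ for which $R(X)$ has an edge inside $\Phi$. By Lemma 3.1, these cones have no edge inside any other region of $R$.

On the edges inside $\Phi$, both $z$ and $\partial(F\cap\Phi)$ agree with $\partial F$. On the edges inside other regions, both vanish. Hence $\partial(F\cap\Phi)-z$ is a circulation supported in $R$. It belongs to $L(M)$, which proves (3.1).

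Every class $K$ is an intersection of regions. Starting with the set of all faces and applying (3.1) repeatedly, we get $\partial K\in L(M)$. For disconnected networks, take a direct sum over the components. □

For a connected plane network without links, only the cones of inputs are needed to determine the classes. This gives the following procedure.

**algorithm** Planar Balancing;
**begin**

1. For each input $s$, delete from the dual of $G$ the arcs dual to those of $R(s)$, and find the connected components.
2. Form the common refinement of these partitions of the faces, and construct $G^\circ$.
3. Find an integer circulation $\ell$ in $G^\circ$ of minimum cost $\sum q_e\ell_e$, subject to $w\le\ell\le u$.
4. Output $x=\ell-w$, or report that no such circulation exists.

**end**

**Corollary 3.3.** *The min-sum problem with upper bounds on a connected planar network is solvable in $O(m^2\log^2m)$ arithmetic operations.*

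**Proof.** The components in step 1 are the regions of $R(s)$, so the procedure is correct by Theorem 3.2. Steps 1 and 2 take $O(m)$ time per input. Since $G^\circ$ has $m$ arcs and $O(m)$ vertices, Orlin's algorithm [15] performs step 3 within the stated bound. □

## 4. Networks with no $K_{3,3}^+$ minor

We use the following known consequence of Wagner's theorem and Seymour's splitter theorem; see [7, 11].

**Proposition 4.1.** *A simple 3-connected graph with no $K_{3,3}^+$ minor is planar, or is $K_5$ or $K_{3,3}$.*

We first treat the two exceptional graphs, and then show how to combine the pieces.

**Lemma 4.2.** *If the underlying graph of a mixed network $M$ is $K_5$, then $B(M)$ is regular.*

**Proof.** Delete the links, and call the vertex sets of the remaining connected components *clusters*. We claim that $\ell\in B(M)$ if and only if $\ell$ is a tension on the subgraph induced by every union $U$ of at most two clusters. This condition is sufficient, since each cone lies in such a union.

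For necessity, write $\ell(i,j)$ for the weight of the edge traversed from $i$ to $j$, and put $\ell(i,i)=0$. If $(i,j)$ is an arc and $h$ is any vertex, then $i,j,h$ lie in the cone $R(\{i,h\})$. Hence
$$\ell(i,h)=\ell(i,j)+\ell(j,h).\tag{4.1}$$
Choose a spanning tree of arcs in each cluster of $U$. If there are two clusters, join the trees by one link. After subtracting a tension we may assume that $\ell$ vanishes on the resulting tree. By (4.1) and antisymmetry, the value $\ell(i,h)$ for $i,h\in U$ depends only on the clusters of $i$ and $h$. It is therefore zero, and the claim follows.

If there is only one cluster, $B(M)$ is the tension space of $M$. Otherwise, since there are five vertices, we can choose clusters $C_1,C_2$ so that all other clusters are singletons. Split each vertex $v\notin C_1\cup C_2$ into two vertices $v_1,v_2$, giving $v_i$ the edges from $v$ to $C_i$. Make each edge with both ends outside $C_1\cup C_2$ an isolated edge. Since $C_1$ and $C_2$ are connected, the claim shows that $B(M)$ is the tension space of the resulting graph. □

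**Lemma 4.3.** *If the underlying graph of a mixed network $M$ is $K_{3,3}$, then $B(M)$ is regular.*

**Proof.** We show that $L(M)$ is the cycle space of a subgraph. Then $B(M)$ is the direct sum of a tension space and free coordinates.

This is clear if a cone contains all six vertices. Otherwise, the set $\mathcal C$ of cycles contained in cones consists of 4-cycles. Suppose that two of them avoid the same vertex $v$. They span the cycle space of $M-v\cong K_{2,3}$. Every cycle through $v$ uses two of its three edges. Thus $L(M)$ is the cycle space of $M-v$, of $M$ minus one edge at $v$, or of $M$.

We may now assume that no two members of $\mathcal C$ avoid the same vertex. Any two then share exactly one edge. If $|\mathcal C|\le2$, then $L(M)$ is the cycle space of their union. Otherwise there is a perfect matching $e_1,e_2,e_3$ such that $\mathcal C=\{C_{12},C_{13},C_{23}\}$, where $C_{ij}$ is the 4-cycle through $e_i$ and $e_j$. We show that this is impossible.

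No cone has five vertices, since it would contain a $K_{2,3}$. Hence each $C_{ij}$ is itself a cone. No arc leaves a cone, and the ends of $e_i$ form the intersection of two of these cones, so no arc leaves this pair of vertices. Consequently all edges outside the matching are links. If $C_{ij}=R(X)$, then $X$ must consist of one end of $e_i$ and one end of $e_j$, and both edges must be arcs with their tails in $X$. The tails of $e_1,e_2,e_3$ are thus pairwise adjacent. But $K_{3,3}$ has no triangle. □

**Lemma 4.4.** *Let a mixed network $M$ be the union of $M_1$ and $M_2$, which have exactly one edge $e$ and its ends $a,b$ in common. Suppose that $e$ is an arc if $M$ has a directed path between $a$ and $b$. Then $\ell\in B(M)$ if and only if its restrictions belong to $B(M_1)$ and $B(M_2)$. If these two spaces are regular, so is $B(M)$.*

**Proof.** Every cone of $M_i$ lies in a cone of $M$, which gives necessity.

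For sufficiency, consider a cone $R(X)$ of $M$, where $X$ comes from a vertex or edge of $M_1$, say. A directed path can leave one side and return only by a detour between $a$ and $b$, and such a detour can be replaced by $e$. Hence the part of $R(X)$ in $M_1$ is a cone of $M_1$. Its part in $M_2$ is empty or is the cone of $V(R(X))\cap\{a,b\}$ in $M_2$. The intersection of the two parts is empty, one vertex, or the edge $e$. Potentials on the two parts can therefore be shifted to agree, and $\ell$ is a tension on $R(X)$.

If both spaces are regular, Proposition 2.2(ii) gives a rounding of each restriction, within its space, that takes the value $\lfloor\ell_e\rfloor$ on $e$. Together these form a rounding of $\ell$ in $B(M)$. □

**Theorem 4.5.** *If a mixed network $M$ has no $K_{3,3}^+$ minor, then $B(M)$ is regular. Consequently, on networks with no such minor, the min-sum and min-max problems are solvable in strongly polynomial time, with or without upper bounds.*

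**Proof.** We use induction on the number of vertices. Edges with the same ends lie in a common cone, so their weights agree up to sign. Keep just one of them, choosing an arc if there is one. The vertex sets of the cones do not change, and only repeated coordinates are removed from $B(M)$. We may thus assume that $M$ is simple.

If $M$ is planar or 3-connected, apply Theorem 3.2, Proposition 4.1, and Lemmas 4.2 and 4.3. If $M$ is the union of two smaller mixed networks sharing at most one vertex, then a cone meets each side in a cone or not at all. In this case $B(M)$ is the direct sum of the two spaces, and induction applies.

It remains to consider a 2-connected $M=M_1\cup M_2$, where the sides are edge-disjoint, share exactly two vertices $a,b$, and each contain a further vertex. Let $D$ be the subgraph of $M$ induced by the vertices reachable from $a$ or $b$.

*Case 1: Some cone contains both $a$ and $b$, and $D$ is connected.* Add an edge $e$ between $a$ and $b$. If one of them is reachable from the other, let $e$ be an arc in that direction. Otherwise let $e$ be a link. Reachability is unchanged, and the only possible new vertex set of a cone is $V(D)$, which is contained in an old cone.

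Fix a path $P$ in the underlying graph of $D$, with the same initial and terminal vertices as $e$. Every cone containing $a$ and $b$ contains $P$. Hence each $\ell\in B(M)$ extends to a member of $B(M+e)$ by setting $\ell_e=\ell(P)$, and $B(M)$ is a projection of $B(M+e)$.

By 2-connectivity, the underlying graphs of $M_1+e$ and $M_2+e$ are minors of that of $M$. By induction and Lemma 4.4, $B(M+e)$ is regular, and so is $B(M)$.

*Case 2: No cone contains both $a$ and $b$, or $D$ is disconnected.* Now neither of $a,b$ is reachable from the other, so no directed path leaves a side and returns. Consider a cone $R(X)$, with $X$ in $M_1$, say. Its part in $M_1$ is a cone of $M_1$.

If $R(X)$ contains at most one of $a,b$, its part in $M_2$ is empty or a cone of $M_2$. If it contains both, then $D$ is disconnected, and its part in $M_2$ is the disjoint union of the cones of $a$ and $b$ in $M_2$. In either event, every cycle of $R(X)$ lies in a cone of one side. Therefore $B(M)=B(M_1)\oplus B(M_2)$, and induction applies.

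The algorithmic statement follows from Proposition 2.3. □

## 5. NP-hardness in the presence of $K_{3,3}^+$

We shall build networks by *gluing along an arc*, that is, by identifying one arc of a network with one arc of another. This preserves acyclicity. By Lemma 4.4, it creates no balance conditions beyond those of the two parts. It is convenient to begin with upper bounds.

BOUNDED BALANCING.

*Instance:* A network $G$ and integer vectors $0\le w\le u$.

*Question:* Is there an integer balanced weighting $\ell$ with $w\le\ell\le u$?

**Lemma 5.1.** BOUNDED BALANCING *reduces to the min-sum problem with unit costs, and to the min-max problem, both without upper bounds. The reductions glue a triangle to each arc and create no inputs. In the min-max case, any integer $z\ge\max_e(u_e-w_e)$ can serve as the threshold.*

**Proof.** For every arc $e=(i,j)$, add a new vertex $k$ and arcs $(j,k)$ and $(i,k)$. The only new condition is $\ell_e+\ell_{jk}=\ell_{ik}$.

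For the min-sum problem, put $w_{jk}=0$ and $w_{ik}=u_e$. The buffers on the triangle sum to $2\ell_{ik}-u_e-w_e\ge u_e-w_e$. Equality can be attained exactly when $\ell_e\le u_e$. Thus the optimum is $\sum_e(u_e-w_e)$ if and only if the given instance is feasible.

For the min-max problem, put $w_{jk}=z$ and $w_{ik}=u_e$. If all buffers are at most $z$, then $\ell_e=\ell_{ik}-\ell_{jk}\le u_e$. Conversely, if $w_e\le\ell_e\le u_e$, take $\ell_{jk}=z$ and $\ell_{ik}=\ell_e+z$. All three buffers then lie in $[0,z]$. □

Our basic component is a Möbius configuration, in the spirit of the obstruction in [6]. The *doubler* has three arcs $(a_i,b_i)$, $i=1,2,3$, together with the fourteen arcs
$$s_1\to a_1,a_2;\qquad s_2\to a_2,a_3;\qquad s_3\to a_1,a_3;$$
$$b_1,b_2\to t_1;\qquad b_2,b_3\to t_2;\qquad b_1,a_3\to t_3;\qquad b_3,a_1\to t_4.$$
Its underlying graph is a subdivision of $K_{3,3}^+$. The colour classes are $\{a_1,b_2,a_3\}$ and $\{b_1,a_2,b_3\}$, and the additional edge is subdivided by $s_3$.

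Each of $R(s_1),R(s_2),R(s_3)$ has nine vertices, and they have nine, nine and ten arcs, respectively. Their cycle spaces thus have dimensions one, one and two. By Proposition 2.1, balance is equivalent to
$$\begin{aligned}
\ell(s_1a_1b_1t_1)&=\ell(s_1a_2b_2t_1),&\qquad \ell(s_2a_2b_2t_2)&=\ell(s_2a_3b_3t_2),\\
\ell(s_3a_1b_1t_3)&=\ell(s_3a_3t_3),& \ell(s_3a_3b_3t_4)&=\ell(s_3a_1t_4).
\end{aligned}$$
Call the five arcs $(a_i,b_i)$, $(s_3,a_3)$ and $(a_1,t_4)$ *free*, and fix all other arcs at length zero. The conditions become
$$\ell_{a_1b_1}=\ell_{a_2b_2}=\ell_{a_3b_3}=\ell_{s_3a_3}=\alpha,\qquad\ell_{a_1t_4}=2\alpha\tag{5.1}$$
for some $\alpha$. For $\alpha=\frac12$, this balanced weighting has no balanced rounding.

**Lemma 5.2.** *Let $c$ be a positive integer and $N=2^k>c$. By successively gluing a triangle and $k$ doublers onto an arc $e$, with bounds at most $2N$, one can restrict the feasible integer values of $\ell_e$ to exactly $N$ and $N+c$.*

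**Proof.** Give $e$ the bounds $[N,N+c]$. Add a directed path of two arcs $f,g$ parallel to $e$, with bounds $[0,N]$ on $f$ and $[c,N]$ on $g$. Identify the arc $(a_1,t_4)$ of the first doubler with $f$. Identify that arc of each later doubler with the arc $(a_2,b_2)$ of the preceding one. Give all free arcs the bounds $[0,N]$.

By (5.1), the doublers admit integer lengths exactly when $\ell_f\in\{0,N\}$. We have $\ell_e=\ell_f+\ell_g$. If $\ell_f=0$, the bounds force $\ell_e=\ell_g=N$. If $\ell_f=N$, they force $\ell_g=c$ and $\ell_e=N+c$. Both choices are feasible. □

We can now state the main result.

**Theorem 5.3.** *Let $\mathcal H$ be a set of simple 3-connected graphs, and let $\mathcal N$ be the class of networks with no minor in $\mathcal H$.*

(a) *If some member of $\mathcal H$ is a minor of $K_{3,3}^+$, then every balanced weighting of a network in $\mathcal N$ has a balanced rounding. The min-sum and min-max problems on $\mathcal N$ are solvable in strongly polynomial time, even with upper bounds.*

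(b) *Otherwise, the rounding property fails in $\mathcal N$, and both problems are NP-hard on $\mathcal N$, even with unit costs and no upper bounds. If, in addition, no member of $\mathcal H$ is planar, they are strongly NP-hard.*

**Proof.** Part (a) follows from Theorem 4.5.

In case (b), $\mathcal N$ contains the doubler, so the rounding property fails. It also contains every network whose underlying graph is a cycle. It is closed under gluing along an arc, since a 3-connected minor of the union is a minor of one of the parts. By Lemma 5.1, it suffices to prove the hardness statements for BOUNDED BALANCING.

We first reduce from SUBSET SUM [10]. Let $c_1,\dots,c_r$ be positive integers, let $b$ be the target, and let $N$ be the least power of two exceeding every $c_i$. Take a directed path of $r$ arcs, and one parallel arc of fixed length $rN+b$. By Lemma 5.2, restrict the length of the $i$th arc of the path to $\{N,N+c_i\}$. This network belongs to $\mathcal N$ and has polynomial size. It is feasible exactly when some subset of the $c_i$ sums to $b$.

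If no member of $\mathcal H$ is planar, then $\mathcal N$ contains all planar networks, and we reduce from planar 3-colourability [10]. Number the vertices of a connected planar graph so that every vertex other than 1 has a smaller neighbour. Replace each edge $ij$, $i<j$, by a directed path of two arcs from $i$ to $j$. The result is a planar network rooted at 1.

Restrict the first arc of this path to $\{4,7\}$ by Lemma 5.2, and give the second the bounds $[6(j-i)-6,\ 6(j-i)-5]$. The possible lengths of the path are $6(j-i)\pm1$ and $6(j-i)\pm2$. Write the potential of vertex $i$ as $6i+p_i$. The instance is feasible exactly when there are integers $p_i$ such that
$$p_j-p_i\in\{-2,-1,1,2\}\quad\text{for every edge }ij.$$
Such integers give a 3-colouring when reduced modulo 3, and a colouring by $0,1,2$ gives such integers. All numbers here, and in the reductions of Lemma 5.1, are polynomially bounded. □

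For example, $K_5$ is not a minor of $K_{3,3}^+$, which has six vertices and only ten edges. The two Kuratowski graphs therefore behave differently: excluding $K_{3,3}$ makes the problems strongly polynomial, while excluding $K_5$ leaves them strongly NP-hard. The networks in the first reduction have treewidth three, whereas networks of treewidth at most two are planar.

## 6. Networks with few inputs

We now drop all restrictions on minors. A network with one input is rooted, and is covered by [2]. A second input already causes NP-hardness, but the rounding of potentials in [2, Lemma 5.2] can be adapted with a loss of one unit.

**Lemma 6.1.** *If $G$ has two inputs and $\ell$ is balanced, then there is an integer balanced weighting $\bar\ell$ with $\lfloor\ell_e\rfloor\le\bar\ell_e\le\lceil\ell_e\rceil+1$ for every arc $e$.*

**Proof.** Let $s,s'$ be the inputs, and let $d,d'$ be potentials for $\ell$ on $R(s),R(s')$. On each component $C$ of $R(s)\cap R(s')$, the difference $d'-d$ is a constant $\lambda_C$. Put $\bar d=\lfloor d\rfloor$, and define on $R(s')$
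$$\bar d'_v=\begin{cases}\lfloor d_v\rfloor+\lceil\lambda_C\rceil&\text{if }v\text{ lies in such a component }C,\\ \lfloor d'_v\rfloor&\text{if }v\notin R(s).\end{cases}$$
The potentials $\bar d$ and $\bar d'$ give the same lengths to common arcs, so they define an integer balanced weighting $\bar\ell$. On $R(s)$ it is a rounding of $\ell$. Every other arc $(i,j)$ has $i\notin R(s)$, and hence
$$\bar d'_i=\lfloor d'_i\rfloor,\qquad\lfloor d'_j\rfloor\le\bar d'_j\le\lfloor d'_j\rfloor+1.$$
The required bounds follow. □

**Theorem 6.2.** *On networks with two inputs, the min-sum problem with unit costs is strongly NP-hard, and it is NP-complete to decide whether the min-max optimum is at most 1. A buffer assignment whose largest buffer exceeds the min-max optimum by at most 1 can be found in polynomial time.*

**Proof.** For the algorithm, solve the linear relaxation and apply the construction of Lemma 6.1.

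For hardness, we reduce from ONE-IN-THREE 3SAT without negated literals [10]. Take inputs $s,s'$. For each variable $i$, add an arc $(s,v_i)$ with bounds $[0,1]$. For each clause, add a path $s'=p_0\to p_1\to p_2\to p_3$ with bounds $[0,1]$ on its arcs, and an arc $(s',p_3)$ of fixed length 1. If $i$ is the $h$th variable of the clause, add new vertices $c,c'$, an arc $(c,c')$ with bounds $[0,1]$, and the arcs
$$(s,c),\quad(v_i,c'),\quad(p_{h-1},c),\quad(p_h,c')$$
of fixed length zero.

The conditions in $R(s)$ are exactly the equations $\ell_{cc'}=\ell_{sv_i}$. Those in $R(s')$ say exactly that $\ell_{cc'}=\ell_{p_{h-1}p_h}$ and that each clause path has length 1. Thus the instance is feasible if and only if some truth assignment makes exactly one variable true in each clause. Apply Lemma 5.1, with $z=1$ in the min-max case. □

With a third input, arbitrary lattices can be represented. The construction splits linear equations into equations with three terms, and distributes the terms over three groups. A related encoding underlies the universality theorem of De Loera and Onn [5].

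**Theorem 6.3.** *Given a basis of a lattice $\Lambda\subseteq\mathbb Z^k$ and a vector $t\in\mathbb Z^k$, one can construct in polynomial time a network with three inputs whose min-max optimum equals*
$$\Delta=\min_{v\in\Lambda}\|v-t\|_\infty.$$

**Proof.** Membership in $\Lambda$ can be tested in polynomial time, so assume that $\Delta\ge1$.

*Step 1: Equations with three terms.* We construct a system of equations $y_a+y_b+y_c=0$, with repeated indices allowed, on an index set containing $0,1,\dots,k$. Each index $a$ will have a rational linear form $\varphi_a$ on $\mathbb R^k$, with the following properties.

1. We have $\varphi_0=0$ and $\varphi_a(v)=v_a$ for $1\le a\le k$. Moreover, $|\varphi_a(v)|\le8k\|v\|_\infty$ for all $a$ and $v$.
2. If $v\in\Lambda$, then $y_a=\varphi_a(v)$ is an integer solution. Every integer solution has $(y_1,\dots,y_k)\in\Lambda$.
3. There is an involution $a\mapsto\bar a$ with $\bar0=0$ and $\varphi_{\bar a}=-\varphi_a$, and the system contains $y_a+y_{\bar a}+y_0=0$ for every $a$.

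The Smith normal form is computable in polynomial time, together with its transformation matrices (see [17]). It describes $\Lambda$ within $\mathbb Z^k$ by $k$ conditions of the form "$\beta\cdot v=D\eta$ for some integer $\eta$", where $\beta$ is an integer vector and $D\ge0$ is an integer. If $D>0$, reduce the entries of $\beta$ to $[0,D)$, and give $\eta$ the form $\beta\cdot v/D$. If $D=0$, give $\eta$ the zero form. In both cases the form is bounded in absolute value by $k\|v\|_\infty$.

For each condition, put $\xi=(v,\eta)$ and expand $(\beta,-D)=\sum_{r=0}^{p-1}2^r\gamma_r$, with $\gamma_r\in\{0,\pm1\}^{k+1}$. For integer $\xi$, the equation $\beta\cdot v=D\eta$ holds exactly when there are integer carries satisfying
$$\kappa_r+\gamma_r\cdot\xi-\kappa_{r+1}-\kappa_{r+1}=0\quad(0\le r<p),\qquad\kappa_0=\kappa_p=0.\tag{6.1}$$
For $0<r<p$, give $\kappa_r$ the form $\sum_{j<r}2^{j-r}\gamma_j\cdot\xi$, which is bounded by $2k\|v\|_\infty$.

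Introduce a variable for each proper partial sum in (6.1), with the corresponding form, and a variable for the negative of each variable. Use $y_0$ for zero. Each equation of (6.1) then splits into equations with three terms. All partial sums are bounded by $8k\|v\|_\infty$. After adding the equations in property 3, we have all three properties.

*Step 2: The network.* Let $\tau_a$ be $\varphi_a(t)$ rounded towards zero, so that $\tau_{\bar a}=-\tau_a$. Take inputs $s_0,s_1,s_2$, with indices modulo 3. For each $a$ and $i$, add a vertex $[a,i]$. Join $s_i$ to it by an arc of initial length $\max(\tau_a,0)$, and join $s_{i+1}$ to it by an arc of initial length $\max(-\tau_a,0)$. For a weighting $\ell$, put
$$\lambda_a^i=\ell(s_i,[a,i])-\ell(s_{i+1},[a,i]).$$
Initially $\lambda_a^i=\tau_a$.

For each equation and each ordering $(a_0,a_1,a_2)$ of its terms, add an output with entering arcs from $[a_0,0],[a_1,1],[a_2,2]$. Denote their lengths by $g_0,g_1,g_2$. There are exactly two paths from $s_i$ to this output, so balance is equivalent to
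$$g_i-g_{i-1}=\ell(s_i,[a_{i-1},i-1])-\ell(s_i,[a_i,i])\qquad(i=0,1,2)\tag{6.2}$$
at every output. The sum of these three equations is
$$\lambda_{a_0}^0+\lambda_{a_1}^1+\lambda_{a_2}^2=0.\tag{6.3}$$
Choose nonnegative integer initial lengths $g_i$ that satisfy (6.2) for $i=1,2$.

Call the indices $1,\dots,k,\bar1,\dots,\bar k$ *principal*. Subdivide every arc into $16k+2$ arcs of the same total initial length, except for the arcs entering vertices $[a,i]$ with $a$ principal. The notation above now refers to total lengths.

*Step 3: The optimum is at most $\Delta$.* Let $v\in\Lambda$ attain $\Delta$, and put $y_a=\varphi_a(v)$. Then $|y_a-\tau_a|\le(8k+1)\Delta$ for every $a$, and $|y_a-\tau_a|\le\Delta$ for principal $a$. Add $|y_a-\tau_a|$ buffer units to the appropriate path entering $[a,i]$, so that $\lambda_a^i=y_a$. Now (6.3) holds.

Each right-hand side of (6.2) has changed by at most $(8k+1)\Delta$. The equations for $i=1,2$ can thus be restored by adding between $0$ and $(16k+2)\Delta$ units to each $g_i$. The third equation follows from (6.3). Spreading the buffers along the subdivided arcs leaves at most $\Delta$ units on any arc.

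*Step 4: The optimum is at least $\Delta$.* Consider a buffer assignment with largest buffer $z$, and put $y_a^i=\lambda_a^i-\lambda_0^i$. The system contains $y_0+y_0+y_0=0$, so (6.3) remains true with $y$ in place of $\lambda$. Property 3 gives $y_a^i=-y_{\bar a}^j$ whenever $i\ne j$. Since there are three indices, $y_a^i$ is independent of $i$.

The common values form an integer solution of the system, so they give a vector $v\in\Lambda$. For $1\le a\le k$,
$$\lambda_a^0-\tau_a=\lambda_0^0+(v_a-t_a),\qquad\lambda_{\bar a}^0-\tau_{\bar a}=\lambda_0^0-(v_a-t_a).$$
Each left-hand side is a difference of two buffers, and so lies in $[-z,z]$. Subtracting gives $|v_a-t_a|\le z$. Hence $\Delta\le z$. □

Dinur [8] proved that it is NP-hard to approximate the closest vector problem in the maximum norm, in dimension $k$, within $k^{c/\log\log k}$ for some $c>0$. In particular, we obtain the following.

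**Corollary 6.4.** *On networks with three inputs, it is NP-hard to approximate the min-max problem within any constant factor.*

Both constructions of this section use many outputs. Unless P = NP, this cannot be avoided.

**Proposition 6.5.** *On networks with $a$ inputs and $b$ outputs, the min-sum and min-max problems, with or without upper bounds, are solvable in time $f(ab)$ times a polynomial in the input size, for some function $f$.*

**Proof.** For each input $s$ and each output $t$ reachable from it, fix a directed path $P_{st}$. Relax the integrality of $\ell$, requiring only that the numbers $\ell(P_{st})$ be integers. In the min-max case, require also that the bound $z$ on the buffers be an integer. This is a mixed integer program with at most $ab+1$ integer variables. Lenstra's algorithm [13] finds an optimal solution $\ell$ within the stated time.

Let $d_s(v)$ be the distance from $s$ to $v$ under $\ell$. If two inputs $s,s'$ reach $v$, choose an output $t$ reachable from $v$. Then
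$$d_s(v)-d_{s'}(v)=\ell(P_{st})-\ell(P_{s't})\in\mathbb Z.$$
Thus, for $\theta\in[0,1)$, the value
$$\ell^\theta_{ij}=\lfloor d_s(j)+\theta\rfloor-\lfloor d_s(i)+\theta\rfloor$$
does not depend on the choice of an input $s$ reaching $i$. Each $\ell^\theta$ is a balanced rounding of $\ell$, so it respects all the integer bounds. The average of $\ell^\theta$ over $\theta$ is $\ell$. There are at most $n+1$ distinct such vectors, and the best of them is optimal. □

## 7. Concluding remarks

Balanced weightings of nonrooted networks need not have potentials, but they keep the integrality properties of potentials as long as there is no $K_{3,3}^+$ minor. For classes defined by 3-connected excluded minors, this condition also separates strongly polynomial solvability from NP-hardness.

Theorem 5.3 does not cover all minor-closed classes. Our reductions use an unbounded number of nonplanar pieces, so the complexity on a fixed surface other than the sphere remains open. For bounded treewidth we have proved only weak NP-hardness. Finally, the digraph $G^\circ$ is not an arbitrary digraph, and its structure may allow a subquadratic algorithm for planar networks.
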